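# Exact Parameter Counts for the Learning Curves of Wrapper Algorithms

Claude

*Autonomous unpublished manuscript*

**Learning curves are usually extrapolated by fitting a formula with a few parameters. Kam asked whether a wrapper algorithm can force the curve to be both monotone and parametric. This paper determines how many parameters are needed, for formulas that are locally Lipschitz in their parameters. Consider wrappers that choose among $k\ge2$ fixed classifiers with arbitrarily dependent errors, and whose expected error after $t$ instances follows the formula exactly on every distribution. Consistency requires $k$ parameters. A worst-case overhead of $o(t^{-1/2})$ over empirical risk minimisation requires $k(k+1)/2$, and an overhead of $o(1/t)$ requires $2^k-1$. All three counts are attained, the first by a monotone wrapper. The last two lower bounds also hold for approximate fits of the same order, if the parameters depend continuously on the distribution. The main construction adds noise that removes all dependence on interactions between more than $r$ classifiers. It has at most $k^r$ parameters and overhead $O(k^3t^{-r/(r+1)})$. Finally, no universally consistent binary classifier on an infinite domain follows any such formula exactly.**

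## I. Introduction

To predict the value of more data, one fits a model such as $a+bt^{-c}$ to the start of a learning curve and extends it [2, 3]. The model is chosen empirically. A wrapper algorithm could in principle remove this choice, by changing the learner so that its curve has a known form. This works for one shape constraint: every classifier can be wrapped so that its curve is monotone [5].

Kam [1, Section VI] proposes going further, with a wrapper whose curve is monotone and also follows a parametric model. He studies empirical risk minimisation (ERM) over $k$ fixed hypotheses, and suggests from plots for independent hypotheses that its curves are easy to parameterise. We divide the proposal into three questions.

1) How many parameters does a consistent wrapper need?
2) How many does it need if it must be almost as accurate as ERM?
3) Can a universally consistent wrapper be parametric, exactly or approximately?

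Table 1 gives the results for the first two. The *overhead* of a wrapper is the largest amount, over all distributions, by which its expected error exceeds that of ERM.

**Table 1. Least number of parameters in an exact, locally Lipschitz model for a wrapper that chooses among $k$ arbitrarily dependent hypotheses.** Here $k$ is fixed and $t\to\infty$.

| Requirement on the wrapper | Least number of parameters |
|---|---|
| Consistent, or overhead $O(t^{-1/2})$ | $k$ |
| Overhead $o(t^{-1/2})$, or $O(t^{-2/3})$ | $k(k+1)/2$ |
| Overhead $O(t^{-r/(r+1)})$, $r\ge3$ | between $k(k+1)/2$ and $\sum_{j=1}^r\binom kj$ |
| Overhead $o(1/t)$ | $2^k-1$ |

For overhead $O(t^{-\alpha})$, the count is therefore polynomial in $k$ when $\alpha<1$ and exponential when $\alpha>1$. ERM itself needs $2^k-1$ parameters, as many as the joint distribution of the errors has. For $k\ge3$, monotone wrappers occur only in the first row.

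For the third question, exact fits are impossible. On the domain $[0,1]$, the best uniform accuracy with $p$ continuously chosen parameters is of order $1/p$, which monotonicity alone already provides.

Section II covers earlier work and Section III the definitions. Section IV gives the new wrapper. Section V states and proves the results, with technical lemmas in the appendices. Sections VI and VII discuss them and conclude.

## II. Related Works

Pestov [4] constructed a universally consistent monotone classifier, and Bousquet et al. [5] a general monotone wrapper. ERM need not be monotone [6], but Kam [1] shows that it is for finitely many hypotheses with independent errors.

Viering and Loog [2] survey the parametric models in use. Haussler et al. [7] obtain curves with sudden drops for particular problems. Devroye [8] shows that every classification rule converges arbitrarily slowly on some distribution, and Hanneke and Moran [9] classify the optimal universal rates of agnostic learning. Such results restrict the decay that a model may prescribe. They do not count its parameters, since a parameter can set the time scale. We know of no earlier parameter count that holds for every learner.

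Several tools are borrowed. Counting parameters by Jacobian rank is classical in identification theory [10]. Continuous parameter selection, and the use of the Borsuk–Ulam theorem against it, come from DeVore, Howard and Micchelli [11]. Our scaling limits follow Le Cam's method of limit experiments [12], combined with the standard proof that Bayes rules are admissible. The construction joins Lindeberg's Taylor expansion to band-limited smoothing, which is also used in work on limited independence [13]. Signed kernels that convert one statistical model into another appear in [14].

## III. Background

### A. Notation and Setting

A learner $M$ is measurable and may be randomised. It receives $t\ge1$ i.i.d. instances from a distribution $D$, and $E_t^M(D)$ denotes its expected true error rate. It is *monotone* if $E^M_{t+1}(D)\le E^M_t(D)$ for all $t$ and $D$. It is *universally consistent* if $E_t^M(D)$ always tends to the Bayes error.

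Fix hypotheses $h_1,\dots,h_k$ with $k\ge2$. The *error pattern* of an instance is the vector $z\in\{0,1\}^k$ with $z_i=1$ when $h_i$ errs. Its distribution $P$ ranges over the whole simplex $\mathcal P$, which has dimension $2^k-1$. The true error of $h_i$ is $\epsilon_i(P)=\mathbb E_Pz_i$.

A *selector* is a wrapper that reads patterns $z^{(1)},\dots,z^{(t)}$ and returns one of the hypotheses. Access to the instances would not affect the lower bounds, since the instance may be the pattern itself, with label $0$ and $h_i(z)=z_i$. If $q^M_{t,i}(P)$ is the probability of returning $h_i$, then

$$E_t^M(P)=\sum_{i=1}^k q^M_{t,i}(P)\,\epsilon_i(P). \tag{1}$$

This is a polynomial in $P$. A selector is *consistent* if $E^M_t(P)\to\min_i\epsilon_i(P)$ for every $P$.

**Definition 1 (Parametric Model)** *A model with $p$ parameters is a sequence of locally Lipschitz functions $f_t:\Theta\to\mathbb R$ on a set $\Theta\subseteq\mathbb R^p$.*

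- *It fits $M$ **exactly** if for every distribution $D$ there are $\theta$ and $t_0$ with $E^M_t(D)=f_t(\theta)$ for all $t\ge t_0$.*
- *It fits $M$ **within** $\eta_t$ if there is a map $D\mapsto\theta(D)$, continuous in total variation, with $|E^M_t(D)-f_t(\theta(D))|\le\eta_t$ for all $D$ and $t$.*

The regularity conditions stop one real number from storing the digits of several. The Lipschitz constants may depend on $t$ in any way, and an exact fit places no condition on how $\theta$ or $t_0$ depends on $D$.

### B. Kam's Selectors

Let $N=\sum_{\tau\le t}z^{(\tau)}$ be the vector of error counts. *ERM*, which is Algorithm 1 of [1], returns a hypothesis with smallest $N_i$ and breaks ties uniformly. We write $E_t$ and $q_{t,i}$ without superscript for ERM. Hoeffding's maximal inequality gives

$$E_t(P)-\min_i\epsilon_i(P)\le\sqrt{(\ln k)/(2t)}. \tag{2}$$

**Definition 2 (Overhead)** *The overhead of a selector is $R_t(M)=\sup_{P\in\mathcal P}\big(E^M_t(P)-E_t(P)\big)$.*

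The overhead is nonnegative, because the difference is zero when all true errors agree.

*Split ERM* [1, Section V.G] evaluates each hypothesis on its own $\lfloor t/k\rfloor$ instances. Theorem 2 of [1] states that ERM is monotone when the errors are independent, so split ERM is always monotone. Its curve is a polynomial in $\epsilon_1,\dots,\epsilon_k$, and its overhead is $O(t^{-1/2})$ by Equation 2.

## IV. Algorithm

We want a selector that behaves almost like ERM, but whose curve depends only on the moments

$$m_A=\mathbb E_P\prod_{i\in A}z_i,\qquad 1\le|A|\le r. \tag{3}$$

Suppose noise with a smooth density $K$ is added to the counts. The noisy counts have density $K(y-N)=\prod_\tau e^{-z^{(\tau)}\cdot\nabla}K(y)$. Algorithm 1 replaces each exponential by its Taylor polynomial $T_r(v)=\sum_{j=0}^rv^j/j!$. Each instance then enters through a polynomial of degree $r$, so only the moments in Equation 3 survive averaging.

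The result must still be nonnegative. The following density, constructed in Appendix A, ensures this.

**Lemma 1 (Noise Density)** *There are a constant $B$ and a bounded, smooth probability density $\kappa$ on $\mathbb R$, with finite first absolute moment, such that $|\kappa^{(j)}|\le B^j\kappa$ for all $j\ge0$.*

**Algorithm 1** (the selector $M_r$, for an integer $r\ge1$)

1. Compute the error patterns $z^{(1)},\dots,z^{(t)}$ of the sample $S$.
2. Set $\delta=2kB\,t^{1/(r+1)}$ and $K(y)=\prod_{i=1}^k\delta^{-1}\kappa(y_i/\delta)$.
3. Set $K_S=\prod_{\tau=1}^tT_r(-z^{(\tau)}\cdot\nabla)\,K$.
4. Draw $Y\in\mathbb R^k$ from the density $K_S$.
5. Return the hypothesis $h_i$ with smallest $Y_i$.

## V. Theoretical Results

*1. Assumptions*

All results concern the error rate. In asymptotic statements $k$ is fixed. The lower bounds in Theorems 1, 2 and 4 do not assume monotonicity.

**Theorem 1 (Consistent Learners)**

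*(a) A model that fits a consistent selector exactly has at least $k$ parameters, even if it need only fit distributions with independent errors.*

*(b) Let $H$ be a class of $\pm1$-valued classifiers. Let $M$ be any learner whose expected error tends to the best true error in $H$ on every finitely supported distribution. A model that fits $M$ exactly has at least $\dim\operatorname{span}H$ parameters. In particular, no model fits exactly if $H$ is infinite, or if $M$ is universally consistent on an infinite domain.*

*Split ERM attains the bound in (a), and the bound in (b) for finite $H$.*

**Theorem 2 (Accurate Selectors)** *Let $M$ be a selector, and consider a model with $p$ parameters.*

*(a) If $R_t(M)=O(t^{-1/2})$ and the model fits within $o(t^{-1/2})$, then $p\ge k$.*

*(b) If $R_t(M)=o(t^{-1/2})$ and the model fits exactly or within $o(t^{-1/2})$, then $p\ge k(k+1)/2$.*

*(c) If $R_t(M)=o(1/t)$ and the model fits exactly or within $o(1/t)$, then $p\ge2^k-1$.*

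**Theorem 3 (Construction)** *Algorithm 1 is well defined, and $E_t^{M_r}$ is a polynomial in the $\sum_{j=1}^r\binom kj$ moments of Equation 3. There is an absolute constant $C$ such that, for all $k$, $r$, $t$ and $P$,*

$$|E^{M_r}_t(P)-E_t(P)|\le Ck^3\,t^{-r/(r+1)}.$$

**Theorem 4 (Fixed Tolerance)** *If a model with $p\ge1$ parameters fits a universally consistent binary classifier on $[0,1]$ within a constant $\eta$, then $\eta\ge1/(4p+8)$. Conversely, one model with $p$ parameters fits every monotone learner within $1/p$.*

Every selector is fitted exactly with $2^k-1$ parameters by taking $\theta=P$. Table 1 therefore follows from Theorems 1–3.

### A. Preliminaries

The first lemma is the source of the lower bounds. A curve reveals different quantities in different regions of $\mathcal P$. Analyticity forces it to depend on all of them at once.

**Lemma 2 (Continuation)** *Let $(F_s)$ and $\varphi_1,\dots,\varphi_\ell$ be real-analytic functions on a connected open set $U\subseteq\mathbb R^d$. Suppose that for each $j$ there is a nonempty open set $U_j$ on which the values $(F_s(x))_s$ determine $\varphi_j(x)$. If the gradients of the $\varphi_j$ are independent at some point, then some $\ell$ of the $F_s$ have independent gradients at some point.*

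*Proof.* Let $m$ be the largest dimension of $\operatorname{span}_s\nabla F_s(x)$ over $x\in U$. Choose $G=(F_{s_1},\dots,F_{s_m})$ with rank $m$ at some point. By analyticity, $G$ has rank $m$ on a dense open set $U'$.

Near a point of $U'\cap U_j$, take a coordinate cube whose first $m$ coordinates are $G$. Since $m$ is maximal, no $F_s$ depends on the other coordinates. Hence neither does $\varphi_j$. All minors of order $m+1$ of the Jacobian of $(G,\varphi_j)$ vanish on this cube, and so on all of $U$.

Thus every $\nabla\varphi_j$ lies in the span of the gradients of $G$ throughout $U'$. The $\nabla\varphi_j$ are independent on an open set, which meets $U'$. Therefore $m\ge\ell$. ∎

**Lemma 3 (Counting)** *Let a nonempty open set $U\subseteq\mathbb R^d$ index distributions so that each $E^M_t$ is a polynomial on $U$. Suppose that for every $T$ there are $t_1,\dots,t_\ell\ge T$ such that the image of $G=(E^M_{t_1},\dots,E^M_{t_\ell})$ has an interior point. Then an exact fit needs at least $\ell$ parameters.*

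*Proof.* Suppose $p<\ell$ parameters suffice. Let $U_T$ be the set of indices for which one can take $t_0\le T$. For the corresponding $G$, the set $G(U_T)$ lies in $(f_{t_1},\dots,f_{t_\ell})(\Theta)$. This is a locally Lipschitz image of a subset of $\mathbb R^p$, so it is null in $\mathbb R^\ell$.

By Sard's theorem $G$ has rank $\ell$ somewhere, and being polynomial it has rank $\ell$ almost everywhere. Preimages of null sets under $G$ are therefore null. So the countably many sets $U_T$ are null and cover $U$, which is impossible. ∎

**Lemma 4 (Scaling Limits)** *Let $U\subseteq\mathbb R^\ell$ be open. Let $P_n$ be affine maps that send each compact subset of $U$ into the interior of $\mathcal P$ for large $n$. Suppose there are numbers $b_n>0$ and $e$ such that, along one sequence $n\to\infty$ and for every integer $s\ge1$,*

$$b_n\big(E^M_{ns}(P_n(x))-e\big)\to F_s(x)\quad\text{locally uniformly}. \tag{4}$$

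*Suppose the $F_s$ are $C^1$ and their gradients span $\mathbb R^\ell$ at some point. Then an exact fit needs at least $\ell$ parameters. So does a fit within $\eta_t$, if $b_n\eta_{ns}\to0$ for every $s$.*

*Proof.* Choose $s_1,\dots,s_\ell$ so that $\Phi=(F_{s_j})_j$ has a continuous right inverse $\psi$ on a closed ball with centre $y_0$ and radius $2\rho$. Let $\Phi_n$ be the corresponding vector of left sides of Equation 4. For large $n$ we have $|\Phi_n(\psi(v))-v|\le\rho$ on this ball.

If $|y-y_0|\le\rho$, the map $v\mapsto y+v-\Phi_n(\psi(v))$ sends the ball into itself. By Brouwer's theorem it has a fixed point, so $y$ lies in the image of $\Phi_n$. That image thus has an interior point for arbitrarily large $n$, and Lemma 3 settles exact fits.

For an approximate fit, replace $E^M_{ns}(P)$ by the continuous function $f_{ns}(\theta(P))$. The limit is unchanged, so $(f_{ns_1},\dots,f_{ns_\ell})(\Theta)$ has an interior point. This forces $p\ge\ell$. ∎

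### B. Two Scaling Limits

*1. Gaussian Scaling*

Here all true errors are close to $1/2$. Let $U$ consist of the pairs $(\mu,c)$ with $\mu\in\mathbb R^k$, $c=(c_{ij})_{i<j}$ and $\sum|c_{ij}|<1/2$. Its dimension is $k(k+1)/2$. With $y_i=2z_i-1$, set

$$P_n(\mu,c)(z)=2^{-k}\Big(1+\frac{\mu\cdot y}{\sqrt n}+\sum_{i<j}c_{ij}y_iy_j\Big),\qquad b_n=2\sqrt n,\qquad e=\tfrac12. \tag{5}$$

Then $b_n(\epsilon_i-e)=\mu_i$.

*2. Poisson Scaling*

Here mistakes are rare. Let $U$ consist of the vectors $\nu=(\nu_z)_{z\ne0}$ with positive entries. Its dimension is $2^k-1$. Set

$$P_n(\nu)(z)=\nu_z/n\quad(z\ne0),\qquad b_n=n,\qquad e=0, \tag{6}$$

and put the remaining mass on $z=0$.

**Lemma 5 (Full Rank)** *In both scalings, ERM satisfies Equation 4 with analytic limits $F_s$ whose gradients span $\mathbb R^{\dim U}$ at some point of $U$.*

**Lemma 6 (Equal Limits)** *A selector has the same limits as ERM in the Gaussian scaling if $R_t(M)=o(t^{-1/2})$, and in the Poisson scaling if $R_t(M)=o(1/t)$.*

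Appendices B and C prove Lemma 5. Appendix D proves Lemma 6, which is needed because the overhead bounds the curve only from above.

### C. Theorem 1

For (a), index the product distributions by $\epsilon\in(0,1)^k$. Fix $T$ and apply Lemma 2 to $(E^M_t)_{t\ge T}$ with $\varphi_i=\epsilon_i$. On the open set where $\epsilon_i$ is strictly smallest, it is the limit of the curve. Hence $k$ of these functions have independent gradients somewhere, and their joint image has an interior point. Lemma 3 gives $p\ge k$.

For (b), take $h_1,\dots,h_\ell\in H$ that are linearly independent on a finite set $X_0$. On the open simplex of distributions on $X_0\times\{\pm1\}$, each $E^M_t$ is a polynomial. The true error of $h_j$ is

$$\varphi_j(D)=\tfrac12-\tfrac12\sum_{x\in X_0}h_j(x)\big(D(x,1)-D(x,-1)\big).$$

These functions have independent gradients. Near the uniform distribution on the graph of $h_j$, the best error in $H$ is $\varphi_j$, so there $\varphi_j$ is the limit of the curve. Lemmas 2 and 3 give $p\ge\ell$.

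A function space of dimension $\ell$ contains at most $2^\ell$ functions with values $\pm1$, so an infinite class has a span of infinite dimension. A universally consistent learner satisfies the hypothesis with $H$ the class of all classifiers.

The curve of split ERM is a polynomial in the true errors. For finite $H$, these are affine functions of the numbers $\mathbb E[yh(x)]$ with $h$ in a basis of $\operatorname{span}H$.

∴ Both bounds hold and are attained. QED

### D. Theorem 2

Parts (b) and (c) follow by inserting Lemmas 5 and 6 into Lemma 4.

For (a), use Equation 5 with $c=0$ and $U=\mathbb R^k$. The left side of Equation 4 is the polynomial $\sum_i\mu_iq^M_{ns,i}(P_n(\mu,0))$. For complex $\mu$, the Cauchy–Schwarz inequality gives

$$\sum_z|P_n(\mu,0)(z)|\le(1+|\mu|^2/n)^{1/2},$$

so $|q^M_{ns,i}|\le\exp(s|\mu|^2/2)$. By Montel's theorem and a diagonal argument, Equation 4 holds along a subsequence with entire limits $F_s$.

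Equation 2 and the bound on the overhead give $F_s(\mu)=\min_i\mu_i+O(s^{-1/2})$ for real $\mu$. Lemma 2 applies with $\varphi_i=\mu_i$, and Lemma 4 gives $p\ge k$.

∴ All three bounds hold. QED

### E. Theorem 3

*1. The function $K_S$ is a density*

For an entire function $g(w)=\sum_ag_aw^a$ on $\mathbb C^k$, put $\|g\|=\sum_a|g_a|(B/\delta)^{|a|}$. This norm is submultiplicative, and Lemma 1 gives

$$|g(\nabla)K|\le\|g\|\,K. \tag{7}$$

Differentiating both sides verifies the identity

$$e^vT_r(-v)=1+\frac{(-1)^r}{r!}\int_0^vu^re^u\,du.$$

For $v=z\cdot w$ we have $\|v\|\le\rho$, where $\rho=kB/\delta=\frac12t^{-1/(r+1)}$. The integral has a power series with nonnegative coefficients, so

$$\|e^vT_r(-v)-1\|\le\frac{e^\rho\rho^{r+1}}{(r+1)!}\le\frac{\sqrt e}{8t}.$$

Therefore $g_S(w)=\prod_\tau e^{z^{(\tau)}\cdot w}\,T_r(-z^{(\tau)}\cdot w)$ satisfies $\|g_S-1\|\le\exp(\sqrt e/8)-1<\frac12$.

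By Lemma 1, $K$ and its derivatives equal their Taylor series everywhere, and all the series involved converge absolutely. The operator $e^{-N\cdot\nabla}$ thus acts as translation, and $K_S(y)=(g_S(\nabla)K)(y-N)$. Equation 7 gives

$$\tfrac12K(y-N)\le K_S(y)\le\tfrac32K(y-N). \tag{8}$$

Every derivative of $K$ of positive order integrates to zero, so $\int K_S=1$.

*2. The curve is parametric*

By independence of the instances, the unconditional density of $Y$ is

$$\big(\mathbb E_PT_r(-z\cdot\nabla)\big)^tK.$$

The coefficients of the operator in brackets are affine in the moments of Equation 3. Integrating over the region where $y_i$ is smallest shows that $q^{M_r}_{t,i}$ is a polynomial in these moments. By Equation 1, so is the curve.

*3. The curve is close to that of ERM*

Appendix E proves the following bound.

**Lemma 7 (Near Ties)** *For all $P$, $i$, $j$ and $x\ge0$,*

$$|\epsilon_j-\epsilon_i|\,\Pr(|N_j-N_i|\le x)\le(5x+3)/t.$$

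Run both selectors on the same sample, and put $\xi=Y-N$. If ERM returns $h_i$ and $M_r$ returns $h_j$, then $0\le N_j-N_i\le\xi_i-\xi_j$. By Equation 8, replacing $\xi$ with an independent vector $\xi'$ of density $K$ costs at most a factor $3/2$. Hence

$$|E^{M_r}_t-E_t|\le\frac32\sum_{i\ne j}|\epsilon_j-\epsilon_i|\Pr\big(|N_j-N_i|\le|\xi_i'-\xi_j'|\big)\le\frac{3k^2}{2t}\Big(10\,\delta\int|x|\kappa(x)\,dx+3\Big).$$

∴ Substituting the value of $\delta$ gives the stated bound. QED

### F. Theorem 4

*1. Lower bound*

Split $[0,1]$ into equal intervals $I_1,\dots,I_{p+2}$. For $w\in[-1,1]^{p+1}$, spread mass

$$\frac{1+(w_{i-1}-w_i)/2}{p+2},\qquad\text{with } w_0=w_{p+2}=0,$$

uniformly over $I_i$. Let $D_w^j$ label $I_1,\dots,I_j$ by functions $g_1,\dots,g_j$, chosen below, and the other intervals by fair coins. The Bayes errors of $D^j_w$ and $D^j_{-w}$ differ by $|w_j|/(2p+4)$.

Fix $\gamma<1/(2p+4)$. By induction we choose $g_j$ and a finite set $\mathcal T_j$ such that

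$$\max_{t\in\mathcal T_j}|E^M_t(D^j_w)-E^M_t(D^j_{-w})|>\gamma\quad\text{whenever }|w_i|=1\text{ for some }i\le j. \tag{9}$$

For $j=0$ there is nothing to prove. For the next step, let $g_j(x)=\operatorname{sign}\sin(\omega x)$. As $\omega\to\infty$, the uniformly bounded densities of $D^j_w$ converge weak-* to that of $D^{j-1}_w$, and so do their finite tensor powers. Thus $E^M_t(D^j_w)\to E^M_t(D^{j-1}_w)$ for each $t$. The convergence is uniform in $w$, because these are polynomials in $w$ of degree at most $t+1$. By compactness, a large $\omega$ preserves the strict inequalities already obtained.

For each $w$ with $|w_j|=1$, consistency supplies a sample size at which the two curves differ by more than $\gamma$. The same size works in a neighbourhood of $w$. Finitely many sizes therefore suffice, and adding them to $\mathcal T_{j-1}$ gives Equation 9.

Apply the Borsuk–Ulam theorem to $w\mapsto\theta(D_w^{p+1})$ on the boundary of the cube. Some pair $w,-w$ receives the same parameter, so their curves differ by at most $2\eta$. Hence $2\eta>\gamma$ for every $\gamma<1/(2p+4)$.

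*2. Upper bound*

Write $[x]=\min(1,\max(0,x))$. For $j=0,\dots,p-1$, put

$$\beta_{t,j}=[pE^M_t-j],\qquad\theta_j=\sum_{t\ge1}2^{-t}\beta_{t,j},\qquad f_t(\theta)=\frac1p\sum_j\big[2^t(\theta_j-1)+2\big].$$

The parameters are continuous in $D$, and $E^M_t=\frac1p\sum_j\beta_{t,j}$. By monotonicity, $\beta_{t,j}=1$ implies $\theta_j\ge1-2^{-t}$, and $\beta_{t,j}=0$ implies $\theta_j\le1-2^{1-t}$. In both cases the $j$-th bracket in $f_t$ equals $\beta_{t,j}$. At most one $j$ falls in neither case.

∴ The fitting error is at most $1/p$. QED

### G. Monotone Selectors

**Proposition 1** *For $k\ge3$, no monotone selector has overhead $o(t^{-1/2})$.*

*Proof.* Suppose $M$ is such a selector, and write $Q_c=P_1(0,c)$ in Equation 5. At $P_1(\mu,c)$,

$$E^M_{t+1}-E^M_t=\tfrac12\sum_i\mu_i\big(q^M_{t+1,i}-q^M_{t,i}\big)\le0.$$

This has a local maximum at $\mu=0$, so its gradient vanishes there. Hence $q^M_t(Q_c)=q^M_1(Q_c)$ for all $t$, and the right side is affine in $c$.

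Pinsker's inequality gives $q^M_n(P_n(\mu,c))=q^M_n(Q_c)+O(|\mu|)$, uniformly in $n$. By Lemma 6, $F_1(\mu,c)=\mu\cdot q_1^M(Q_c)+O(|\mu|^2)$. Comparing with Equation 10 of Appendix B, the probability that $G_3$ is the smallest coordinate of the Gaussian vector $G$ is affine in $c$.

Let only $c_{12}=1-2a^2$ be nonzero. By analyticity this probability is affine in $a^2$ for $0<a<1$, so its derivative in $a$ at $0$ vanishes. But the probability equals

$$\mathbb E\,\Psi\big(\sqrt{1-a^2}\,V-a|V'|\big),$$

where $V,V'$ are independent standard normals and $\Psi(x)=\Pr\big(G_3<\min(x,G_4,\dots,G_k)\big)$. Its derivative at $0$ is $-\mathbb E[\Psi'(V)|V'|]<0$, a contradiction. ∎

## VI. Discussion

For a fixed finite set of hypotheses, Kam's split ERM already has the fewest parameters that a consistent selector can have. For $k\ge3$, no monotone selector improves the order of its overhead either. Sharing the validation sample saves data, but raises the parameter count of ERM from $k$ to $2^k-1$. Algorithm 1 shows that most of these parameters can be removed at a cost of lower order than the $t^{-1/2}$ learning rate. With $r=2$ it retains only the true errors and the pairwise disagreement rates, and no smaller description is possible at that accuracy.

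For a universally consistent wrapper, the proposal cannot be realised exactly. Theorem 4 adds that no further shape constraint can improve the order of the worst-case fitting error beyond what monotonicity gives. The wrapper of [5] attains that order.

These are worst-case statements, and they do not exclude good fits on particular data sets. We have not optimised the factor $k^3$ or the running time of Algorithm 1. For $k\ge3$, the exact count at overhead $O(t^{-\alpha})$ with $2/3<\alpha\le1$ remains open.

## VII. Conclusion

A selector among $k$ arbitrarily dependent hypotheses can follow an exact, locally Lipschitz model, with a number of parameters set by the accuracy required. The least number is $k$ for consistency, $k(k+1)/2$ for overhead $o(t^{-1/2})$, and $2^k-1$ for overhead $o(1/t)$. Under universal consistency on an infinite domain, no finite number is enough.

## References

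[1] Kam, B., "Towards a Linear-Data Monotone Wrapper Algorithm for Machine Learning Algorithms," MSc thesis, TU Delft, 2023.

[2] Viering, T., and Loog, M., "The Shape of Learning Curves: a Review," arXiv:2103.10948, 2021.

[3] Cortes, C., Jackel, L. D., Solla, S., Vapnik, V., and Denker, J., "Learning Curves: Asymptotic Values and Rate of Convergence," *NIPS*, 1993.

[4] Pestov, V., "A Universally Consistent Learning Rule with a Universally Monotone Error," *Journal of Machine Learning Research*, Vol. 23, 2022.

[5] Bousquet, O., Daniely, A., Kaplan, H., Mansour, Y., Moran, S., and Stemmer, U., "Monotone Learning," arXiv:2202.05246, 2022.

[6] Loog, M., Viering, T., and Mey, A., "Minimizers of the Empirical Risk and Risk Monotonicity," *NeurIPS*, 2019.

[7] Haussler, D., Kearns, M., Seung, H. S., and Tishby, N., "Rigorous Learning Curve Bounds from Statistical Mechanics," *Machine Learning*, Vol. 25, 1996.

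[8] Devroye, L., "Any Discrimination Rule Can Have an Arbitrarily Bad Probability of Error for Finite Sample Size," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, Vol. 4, 1982.

[9] Hanneke, S., and Moran, S., "A Theory of Universal Agnostic Learning," arXiv:2601.20961, 2026.

[10] Rothenberg, T. J., "Identification in Parametric Models," *Econometrica*, Vol. 39, 1971.

[11] DeVore, R. A., Howard, R., and Micchelli, C., "Optimal Nonlinear Approximation," *Manuscripta Mathematica*, Vol. 63, 1989.

[12] van der Vaart, A. W., *Asymptotic Statistics*, Cambridge University Press, 1998.

[13] Kane, D. M., Nelson, J., and Woodruff, D. P., "On the Exact Space Complexity of Sketching and Streaming Small Norms," *SODA*, 2010.

[14] Lou, M., Bresler, G., and Pananjady, A., "Computationally Efficient Reductions Between Some Statistical Models," preprint, 2024.

## A. Noise Density Proof

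Let $\omega(x)=(1+|x|)^{-3}$, which is a probability density. Let $\psi$ be a Schwartz probability density whose Fourier transform has compact support. A normalised square of a real band-limited Schwartz function will do. Put $\kappa=\omega*\psi$.

This density is bounded, smooth and band-limited, and its first absolute moment is finite. It inherits from $\omega$ the inequality

$$\kappa(x-y)\le(1+|y|)^3\kappa(x).$$

Choose a Schwartz function $\chi$ whose Fourier transform is $1$ on the support of $\hat\kappa$. Then $\kappa=\kappa*\chi$, so $\kappa^{(j+1)}=\kappa^{(j)}*\chi'$. Induction on $j$ gives Lemma 1 with $B=\int(1+|y|)^3|\chi'(y)|\,dy$. ∎

## B. Full Rank Proof, Gaussian Scaling

Let $G$ be a centred Gaussian vector with unit variances and covariances $c_{ij}$. Its covariance matrix is strictly diagonally dominant, hence positive definite.

Along any sequence $(\mu_n,c_n)\to(\mu,c)$ in $U$, the central limit theorem shows that $(s\sqrt n)^{-1}\sum_{\tau\le ns}y^{(\tau)}$ converges in law to $\mu+G/\sqrt s$. The limit almost surely has no ties. So Equation 4 holds for ERM, locally uniformly, with

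$$F_s(\mu,c)=\sum_i\mu_i\Pr\big(\text{coordinate }i\text{ of }\mu+G/\sqrt s\text{ is smallest}\big). \tag{10}$$

Each probability is the integral of a nondegenerate Gaussian density over a fixed cone, so it is real-analytic on $U$.

We apply Lemma 2 to the functions

$$\mu_i\quad(1\le i\le k),\qquad\varphi_{ij}=\varphi_{ji}=\frac{(\mu_j-\mu_i)^2}{2-2c_{ij}}\quad(i<j).$$

Their gradients are independent wherever the $\mu_i$ are distinct. Where $\mu_i$ is strictly smallest, it equals $\lim_sF_s$.

Now take the open set where $\mu_i$ is strictly smallest and $\varphi_{ij}<\varphi_{il}$ for all $l\notin\{i,j\}$. It contains the point with $c=0$, $\mu_i=0$, $\mu_j=1$ and all other means equal to $2$.

At any point of this set, $F_s-\mu_i$ is within constant factors of the probability that coordinate $i$ is not smallest. That probability lies between $\bar\Phi(\sqrt{s\varphi_{ij}})$ and $k\bar\Phi(\sqrt{s\varphi_{ij}})$, where $\bar\Phi$ is the normal tail. Therefore

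$$\varphi_{ij}=-2\lim_{s\to\infty}s^{-1}\ln(F_s-\mu_i),$$

and the curve determines $\varphi_{ij}$ on this set. Lemma 2 gives rank $k+\binom k2$. ∎

## C. Full Rank Proof, Poisson Scaling

**The limit.** Let $g_i(N)$ be the probability that ERM returns $h_i$ on counts $N$, and put $e_i(\nu)=\sum_z\nu_zz_i$. By Poisson approximation, Equation 4 holds for ERM with

$$F_s(\nu)=\sum_ie_i(\nu)\,\mathbb Eg_i(N),\qquad N=\sum_{z\ne0}n_zz,$$

where the $n_z$ are independent Poisson variables with means $s\nu_z$. Writing the expectation as a series shows that $F_s$ is entire in $\nu$. It therefore suffices to prove full rank at one point, even on the boundary of $U$: a nonzero entire Jacobian determinant cannot vanish throughout $U$.

With $\phi(N)=\sum_ie_i(\nu)g_i(N)$, the derivative in direction $w$ is

$$\partial_wF_s=\sum_ie_i(w)\,\mathbb Eg_i(N)+s\sum_{z\ne0}w_z\,\mathbb E\big[\phi(N+z)-\phi(N)\big]. \tag{11}$$

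**The point.** Let $J=\{2,\dots,k\}$. For $i\in J$, give intensity $a_i=2^i$ to the pattern in which only $h_i$ errs. Give intensity zero to all other patterns. Then $N_1=0$, and the other $N_i$ are independent Poisson variables with means $sa_i$. The sums $a_A=\sum_{i\in A}a_i$, for $A\subseteq J$, are distinct.

Suppose the tied winners are $h_1$ and those $h_i$ with $\beta_i=1$, where $\beta\in\{0,1\}^J$. Then $\phi$ equals

$$\Gamma(\beta)=\frac{\sum_ia_i\beta_i}{1+\sum_i\beta_i}=\sum_{\emptyset\ne A\subseteq J}\gamma_A\prod_{i\in A}\beta_i,\qquad\gamma_A=\frac{(-1)^{|A|-1}a_A}{|A|(|A|+1)}\ne0.$$

The expansion follows from

$$\frac{\beta_i}{1+\sum_j\beta_j}=\beta_i\int_0^1x\prod_{j\ne i}\big(1-\beta_j(1-x)\big)\,dx.$$

Put $u_i=\mathbf 1[N_i=0]$ and $v_i=\mathbf 1[N_i=1]$. Their means are $e^{-sa_i}$ and $sa_ie^{-sa_i}$. In $N+z$ the count of $h_1$ is at most $1$, so $\phi(N+z)$ depends only on the values $\min(N_i,2)$. It is thus a unique linear combination of products with at most one factor from each pair $\{u_i,v_i\}$. The functions $g_i(N)$ and $\phi(N)$ involve only the $u_i$. Equation 11 becomes

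$$\partial_wF_s=\sum_{A\subseteq J}\Pi_A(s)\,e^{-sa_A},$$

with polynomials $\Pi_A$ of degree at most $|A|+1$.

Assume this vanishes for all integers $s\ge1$. Since the $a_A$ are distinct, every $\Pi_A$ is zero. We show that $w=0$. Write $z_A=0$ when $z_i=0$ for all $i\in A$.

**Patterns with $z_1=1$.** For $A\ne\emptyset$, the coefficient of $s^{|A|+1}$ in $\Pi_A$ comes only from the product $\prod_{i\in A}v_i$.

- If $z_1=0$, then $\phi(N+z)=\Gamma\big(((1-z_i)u_i)_i\big)$, which contains no $v_i$.
- If $z_1=1$, we find the coefficient of that product by setting all $u_i=0$. Then $\phi(N+z)=\Gamma\big(((1-z_i)v_i)_i\big)$, so the coefficient is $\gamma_A\mathbf 1[z_A=0]$.

It follows that

$$\sum_{z:\ z_1=1,\ z_A=0}w_z=0.$$

This also holds for $A=\emptyset$, because $\Pi_\emptyset=e_1(w)$. Möbius inversion gives $w_z=0$ whenever $z_1=1$.

**Patterns with $z_1=0$.** For $A\ne\emptyset$, the coefficient of $s$ in $\Pi_A$ is now $\gamma_A\sum_{z\ne0}w_z(\mathbf 1[z_A=0]-1)$. Define $w_0=-\sum_{z\ne0}w_z$. Then

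$$\sum_{z:\ z_1=0,\ z_A=0}w_z=0\qquad\text{for every }A\subseteq J.$$

A second Möbius inversion gives $w=0$. The gradients therefore span $\mathbb R^{2^k-1}$. ∎

## D. Equal Limits Proof

**An averaged bound.** Call a Dirichlet prior $\pi$ on $\mathcal P$ with weights $\alpha_z>0$ *balanced* if $\sum_z\alpha_zz_i$ does not depend on $i$. The posterior mean of $\epsilon_i$ is then the same increasing affine function of $N_i$ for every $i$. ERM thus minimises the posterior expected error, so $\int(E^M_t-E_t)\,d\pi\ge0$. Since $|x|=2\max(x,0)-x$,

$$\int|E^M_t-E_t|\,d\pi\le2R_t(M). \tag{12}$$

Fix $s$ and put $t=ns$. In either scaling, $b_nR_t(M)\to0$. Suppose the lemma fails. Then there are $\gamma>0$ and, along a subsequence, points $x_n\to x\in U$ such that $b_n|E^M_t-E_t|\ge\gamma$ at $Q_n=P_n(x_n)$.

**The gap persists nearby.** For $0<\rho\le1$, let $V_n=\{P:\|P-Q_n\|_1<\rho/b_n\}$. We have

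$$b_n(E^M_t-E_t)(P)=\sum_i\big(q^M_{t,i}-q_{t,i}\big)(P)\cdot b_n\big(\epsilon_i(P)-e\big).$$

On $V_n$ the second factors are bounded, and they differ from their values at $Q_n$ by at most $\rho$. The first factors differ from their values at $Q_n$ by at most $2\|P^{\otimes t}-Q_n^{\otimes t}\|_1$. This distance is $O(\rho)$, uniformly in large $n$:

- In the Poisson scaling it is at most $t\|P-Q_n\|_1\le s\rho$.
- In the Gaussian scaling all entries of $Q_n$ are eventually at least $2^{-k-2}$. Hence $\mathrm{KL}(P\|Q_n)\le\chi^2(P\|Q_n)\le2^k\rho^2/n$, and Pinsker's inequality applies.

For a small fixed $\rho$, therefore, $b_n|E^M_t-E_t|\ge\gamma/2$ throughout $V_n$.

**A balanced prior gives $V_n$ positive mass.** Both limits below follow by writing a Dirichlet vector as normalised independent gamma variables.

In the Gaussian scaling, write $x_n=(\mu_n,c_n)$ and $Q_n^0=P_n(0,c_n)$, and take weights $\alpha_z=nQ_n^0(z)$. Under this prior, $\sqrt n(P-Q_n^0)$ converges to a Gaussian with full support on the zero-sum hyperplane. The vectors $\sqrt n(Q_n-Q_n^0)$ also converge.

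In the Poisson scaling, take $\alpha_0=n$ and $\alpha_z=1$ otherwise. Then $(nP(z))_{z\ne0}$ converges to a vector of independent standard exponentials, whose density is positive at $x$.

Both priors $\pi_n$ are balanced, and both satisfy $\liminf\pi_n(V_n)>0$. So $b_n\int|E^M_t-E_t|\,d\pi_n$ stays bounded away from zero, contradicting Equation 12. ∎

## E. Near Ties Proof

Assume $\epsilon_i\ne\epsilon_j$. Put $\sigma=\Pr(z_i\ne z_j)$, $\beta=(\epsilon_j-\epsilon_i)/\sigma$ and $W=N_j-N_i$. Condition on the number $m$ of instances on which the two errors differ. Then $W=2V-m$, where $V$ is binomial with $m$ trials and success probability $(1+\beta)/2$.

A binomial distribution is unimodal, with a mode $v_0$ within distance $1$ of its mean. Hence

$$|v-\mathbb EV|\Pr(V=v)\le(|v-v_0|+1)\Pr(V=v)\le1,$$

which gives $|w-m\beta|\Pr(W=w\mid m)\le2$.

Multiply the inequality $(m+1)|\beta|\le|w-m\beta|+|w|+1$ by $\Pr(W=w\mid m)$, and sum over the at most $2x+1$ integers with $|w|\le x$. This yields

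$$(m+1)\,|\beta|\Pr(|W|\le x\mid m)\le2(2x+1)+x+1=5x+3.$$

Finally, $m$ is binomial with $t$ trials and success probability $\sigma$, so $\mathbb E[1/(m+1)]\le1/(t\sigma)$. Dividing by $m+1$ and averaging proves Lemma 7. ∎
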